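# Minimum One-sided Disagreement for Boxes of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ weighted examples in $\mathbb{R}^d$, the strategy "Minimum One-sided Disagreement" looks for an axis-parallel box that excludes all negative examples and includes as much positive weight as possible. For $d\ge3$, the known time bound is about $m^d$, the same as for the two-sided problem. We give a deterministic algorithm with time bound $O(m^{(5d+2)/7+\varepsilon})$ for every fixed $d$ and $\varepsilon>0$. It covers the hypothesis space by regions in each of which the best hypothesis is found by minimum cuts. Under the combinatorial $k$-clique hypothesis, the exponent of combinatorial algorithms is $d$ for the two-sided problem. We show that, under the same hypothesis, it is at least $5d/8-O(1)$ for the one-sided problem.

## 1 Introduction

"Minimum One-sided Disagreement" returns a hypothesis that is correct on all negative examples and, subject to this, misclassifies positive examples of the least total weight. It was shown by (Simon 2012) that this strategy PAC-learns under one-sided classification noise from an almost optimal number of examples. The strategy also serves as a subroutine for learning from multiple-instance examples (Blum and Kalai 1998; Sabato and Tishby 2011). Simon implemented it for several simple classes, among them rectangles in the plane. He observed that it is never harder than the two-sided strategy "Minimum Disagreement". As functions of $m$, however, his time bounds beat the two-sided ones by at most a logarithmic factor. We ask what becomes of this advantage in higher dimensions: *does one-sidedness lower the exponent of $m$, and does the saving grow with the dimension?*

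For boxes in $\mathbb{R}^d$, the two-sided problem can be solved in time $O(m^d)$ (Barbay et al. 2014). According to (Backurs, Dikkala, and Tzamos 2016), no combinatorial algorithm has a smaller exponent unless the *combinatorial $k$-clique hypothesis* fails. This hypothesis says that, for $k\ge3$ and $\varepsilon>0$, one cannot detect a $k$-clique among $n$ vertices in time $O(n^{k-\varepsilon})$ without algebraic methods like fast matrix multiplication.

The one-sided problem is also known as the maximum box problem (Eckstein et al. 2002). It was solved by (Backer and Keil 2010) in nearly linear time in the plane, and in time about $m^d$ for $d\ge3$. We know of no smaller published exponent. The closest work is that of (Chan 2021), who finds an empty box of largest *volume* with exponent $5/2+\varepsilon$ for $d=3$ and $(5d+2)/6$ for $d\ge4$. We prove the following:

- "Minimum One-sided Disagreement" can be implemented in time $O(m^{(5d+2)/7+\varepsilon})$ for boxes in $\mathbb{R}^d$, and in time $O(m^{(5D+4)/14+\varepsilon})$ for orthants in $\mathbb{R}^D$. For every $d\ge3$, the first exponent is below $d$ and also below Chan's exponent for the volume problem.
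- Under the combinatorial $k$-clique hypothesis, a combinatorial algorithm needs exponent at least $5d/8-O(1)$ for boxes and $D/3-O(1)$ for orthants.

Both parts of the question thus have a positive answer, although we do not determine the exact exponent.

The algorithm uses one-sidedness twice. First, the negative examples are hard constraints, and they matter only near monotone surfaces in the hypothesis space. This permits a more economical subdivision of that space. Second, all remaining weights have the same sign, so that the objective is supermodular. The subdivision can therefore stop while the sides of the box still interact, and a minimum cut does the rest.

Several tools are borrowed. The passage from boxes to orthants and the elimination of variables along staircases follow (Chan 2021), who builds on (Bringmann 2012). Subdivisions that balance weighted faces go back to (Overmars and Yap 1991; Chan 2013). Our covering lemma treats logarithms of masses as an almost submodular function, in the spirit of (Marx 2013), and it selects cells by a process similar to that of (Fujishige 1980).

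## 2 Definitions, Notations and Facts

We write $[m]=\{1,\dots,m\}$. Logarithms have base 2, vectors are compared componentwise, and $\tilde O$ hides powers of $\log m$. Dimensions are constants. Weights are added and compared at unit cost.

### Prerequisites from Learning Theory

A *sample* consists of $m$ points, called examples. Each is either negative, or positive with a weight $w>0$. Minimizing the one-sided disagreement amounts to maximizing the weight inside a hypothesis that contains no negative example. An *orthant* is a set of the form $\{x:x\le z\}$.

In the *Orthant Problem*, the examples and $z$ belong to $\{0,\dots,m\}^D$. We call $z$ *feasible* if no negative example $\sigma$ satisfies $\sigma\le z$. Let $W(z)$ be the total weight of the positive examples $\tau\le z$. The task is to maximize $W$ over the feasible points. Orthants in $\mathbb{R}^D$ reduce to this problem by replacing coordinates with their ranks. The reduction for boxes is standard, and we include it for completeness.

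**Lemma 2.1** *Let $c>1$. If the Orthant Problem in dimension $2d$ can be solved in time $O(m^c)$, then so can "Minimum One-sided Disagreement" for boxes in $\mathbb{R}^d$.*

**Proof:** Prescribe a value on each of the first $k$ axes. Let $T_k(m)$ be the time needed to find a box without negative examples that is at least as heavy as every such box whose first $k$ sides contain these values.

For $k=d$, move the prescribed point to the origin. The box $\prod_i[-z_{2i},z_{2i-1}]$ with $z\ge0$ contains $x$ iff $(x_1^+,x_1^-,\dots,x_d^+,x_d^-)\le z$, where $x_i^\pm=\max\{\pm x_i,0\}$. Replacing the non-zero coordinates by ranks gives $T_d(m)=O(m^c)$.

For $k<d$, take the median of the examples on axis $k+1$. The corresponding side of a box either contains the median or lies strictly on one side of it. In the latter case, we recurse on the examples on that side and shrink the result to the bounding box of the examples it covers there. Hence $T_k(m)\le2T_k(m/2)+T_{k+1}(m)+O(m)$, and so $T_0(m)=O(m^c)$. •

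A *cell* is a set $Q=\{z\in\mathbb{Z}^D:a\le z\le b\}$ with bottom corner $a$ and top corner $b$. A point $\tau$ is *present* in $Q$ if $\tau\le b$. Its *scope* in $Q$ is then $\{i:\tau_i>a_i\}$. For $z\in Q$, the relation $\tau\le z$ depends only on the coordinates in the scope. Scopes can only shrink when we pass to a subcell.

To *reduce* $Q$, we discard it if a present negative example has empty scope. Otherwise we set $b_i\leftarrow\min\{b_i,\sigma_i-1\}$ for every present negative example $\sigma$ with scope $\{i\}$. No feasible point is lost. In a reduced cell, every present negative example has a scope of size at least 2. In particular, the bottom corner is feasible.

### Prerequisites from Algorithmics

**Theorem 2.2 (Range trees; see (de Berg et al. 2008))** *After $\tilde O(m)$ preprocessing steps, one can test the feasibility of any $z$ and compute $W(z)$ in $\tilde O(1)$ steps.*

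A set of nodes in a digraph is *closed* if no arc leaves it. The next result combines a reduction to minimum cuts with a maximum-flow algorithm.

**Theorem 2.3 ((Picard 1976; Goldberg and Tarjan 1988))** *In a digraph with $O(s)$ nodes and arcs and with real node weights, a closed set of maximum weight can be found in $O(s^2\log s)$ steps.*

## 3 A Covering Lemma

This section describes a single round of our subdivision. Let $\kappa$ be an integer that is sufficiently large in terms of $D$. Let $K=\kappa^2$ and $\Gamma=\{0,\dots,2^K-1\}$. We write $A\lesssim B$ for $A\le B+O(\log\kappa)$, where the hidden constant depends on $D$ only. Sets like $\{i,j\}$ are abbreviated as $ij$.

A set $\Omega\subseteq\Gamma^D$ is *$I$-thin* if it contains no points $x,y$ with $x_i<y_i$ for all $i\in I$. The projection of a cell $B$ to the coordinates in $J$ is denoted $B_J$.

**Lemma 3.1** *Let $\Omega\subseteq\Gamma^D$. For every $J\subseteq[D]$, let $\nu_J$ be a measure on $\Gamma^J$ of total mass at most 1. Then $\Omega$ can be covered by $2^{D\kappa+O(\log\kappa)}$ cells $B\subseteq\Gamma^D$, each equipped with a monotone function $g:2^{[D]}\to\{0,\dots,K\}$, such that the following holds. Here $E$ denotes the set of coordinates in which $B$ takes a single value.*

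*(a) If $J\cap E=\emptyset$, then $\nu_J(B_J)\le2^{-g(J)+O(\log\kappa)}$. Otherwise $g(J)=K$.*

*(b) $g(J)\ge|J|\kappa$ for all $J$.*

*(c) If $\Omega$ is $ij$-thin, $i,j\notin E$ and $i\in J$, then $g(J\cup\{j\})\lesssim g(J)$.*

*(d) If $\Omega$ is $I$-thin for a triple $I=ijk$, and $l,l'\notin I$, then $g(I)+g(il)+g(jl')\gtrsim8\kappa$.*

Properties (a) and (b) express what an ordinary balanced subdivision achieves. They would give only $7\kappa$ in (d).

**Proof:** It suffices to cover half of $\Omega$, because subsets inherit thinness and $DK+1$ repetitions exhaust $\Omega$.

Let $\mu$ be the uniform distribution on $\Omega+[0,1)^D$. For $t\in\{0,\dots,2K\}^D$, the *$t$-boxes* are the members of the dyadic partition of $[0,2^K)^D$ with side lengths $2^{K-t_i}$. Draw $x$ according to $\mu$, let $R_t$ be the $t$-box containing $x$, and put
$$H(t)=-\log\mu(R_t).$$
The function $H$ is monotone. We write $t|J$ for $t$ with the entries outside $J$ set to 0.

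*Step 1: inequalities for $H$.* Suppose that $\psi$ assigns non-negative numbers of sum at most 3 to the $t$-boxes of positive mass. Then $\mathbb{E}[\psi(R_t)/\mu(R_t)]\le3$. We shall use $\kappa^{O(1)}$ such functions. By Markov's inequality and the union bound, all of them satisfy $H(t)\lesssim-\log\psi(R_t)$ with probability at least $1/2$. In this case we call $x$ *typical*.

We claim that the functions $\psi$ can be chosen so that every typical $x$ satisfies
$$H(s\vee t)+H(s\wedge t)\lesssim H(s)+H(t),\tag{1}$$
$$H(t+e_i)\lesssim H(t),\tag{2}$$
and, whenever the entries of $t$ involved are at most $K$,
$$H(t|J)\lesssim-\log\nu_J((R_t)_J),\tag{3}$$
$$H(t|ij)\lesssim\max\{H(t|i),H(t|j)\}\quad\text{if $\Omega$ is $ij$-thin},\tag{4}$$
$$H(t|ijk)\lesssim\max\bigl\{H(t|ik),\ H(t|j)+\max\{H(t|i),H(t|k)\}\bigr\}\quad\text{if $\Omega$ is $ijk$-thin}.\tag{5}$$

For (1), take $\psi(R_{s\vee t})=\mu(R_s)\mu(R_t)/\mu(R_{s\wedge t})$, whose sum is at most 1. For (2), take $\psi(R_{t+e_i})=\mu(R_t)$, whose sum is at most 2. For (3), take $\psi=\nu_J$.

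For (4) and (5), write $\mu_J=\mu(R_{t|J})$. Consider a set $A$ of positions $(\alpha,\beta)$ in a two-dimensional grid, none of which is strictly below another in both components. Every member of $A$ has the least $\alpha$ among the members with its $\beta$, or the greatest $\beta$ among the members with its $\alpha$. Hence, for any probability vectors $p,p'$,
$$\sum_{(\alpha,\beta)\in A}\min\{p_\alpha,p'_\beta\}\le2.\tag{6}$$
This gives (4) with $\psi=\min\{\mu_i,\mu_j\}$.

For (5), take $\psi=\min\{\mu_{ik},\ \mu_j\min\{\mu_i,\mu_k\}\}$. Arrange the $(t|ijk)$-boxes of positive mass in columns parallel to axis $j$. The lowest boxes of the columns contribute at most $\sum\mu_{ik}\le1$ to the sum of $\psi$. Now fix an interval on axis $j$, and consider the columns having a box in this interval that is not their lowest. No such column is strictly below another one in both $i$ and $k$, since its lowest box would then violate thinness. By (6), these boxes contribute at most $2\mu_j$. The total is therefore at most 3.

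*Step 2: the choice of $t$.* Fix a typical $x$. Given integer *levels* $\lambda_1,\dots,\lambda_D\in[0,D\kappa]$, let $t_i$ be least with $H(t_ie_i)\ge\lambda_i$. It exists because $H(2Ke_i)\ge K\ge D\kappa$. Put $h(J)=H(t|J)$. By (2), we have $\lambda_i\le h(i)\lesssim\lambda_i$. By (1), lowering a level by one therefore changes each $h(J)$ by $O(\log\kappa)$.

Call the levels *admissible* if $h(J)\ge|J|\kappa$ for all $J$. Start with all levels equal to $D\kappa$, which is admissible, and with no coordinate frozen. Repeat the following step until all coordinates are frozen:

- If lowering all unfrozen levels by one preserves admissibility, do so.
- Otherwise, take a set $J$ whose inequality would be violated, and freeze all its members at their current levels.

The process terminates because level 0 is not admissible. From now on, $\lambda_i$, $t$ and $h$ have their final values.

Call $J$ *tight* if $h(J)\lesssim|J|\kappa$. Each of the at most $D$ sets used for freezing is tight. By (1) and admissibility, so are their unions. In particular, every set $U=\{i:\lambda_i\ge\lambda\}$ is tight, and thus
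$$H(t)\lesssim D\kappa.\tag{7}$$
If $A\subseteq U$ and $A'\cap U=\emptyset$, then (1) gives $h(A\cup A')-h(A)\gtrsim h(U\cup A')-h(U)$. Consequently,
$$h(A\cup A')\gtrsim h(A)+|A'|\kappa\quad\text{if all levels in $A'$ are smaller than all levels in $A$.}\tag{8}$$

*Step 3: the cells.* Truncate the entries of $t$ at $K$, and let $B$ consist of the grid points of the corresponding box around $x$. Then $E=\{i:t_i\ge K\}$. Put $g(J)=\lfloor h(J)\rfloor$ if $J\cap E=\emptyset$, and $g(J)=K$ otherwise. By (7), $g$ is monotone and at most $K$.

The cells obtained from typical points cover at least half of $\Omega$. They come from $(K+1)^D$ partitions, and by (7) each has mass at least $2^{-D\kappa-O(\log\kappa)}$. This bounds their number. For each cell we keep one function $g$. Property (a) follows from (3), and (b) from admissibility.

As for (c), unequal levels $\lambda_i,\lambda_j$ would make (4) contradict (8). Hence $\lambda_i=\lambda_j$, and (4) gives $h(ij)\lesssim h(i)$. By (1), we get $h(J\cup\{j\})\lesssim h(J)$, which implies (c).

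Property (d) is trivial if $I$ meets $E$. Otherwise it suffices to prove it for $h$. By symmetry, assume $\lambda_j\le\lambda_i$.

Suppose first that $\lambda_k>\lambda_i$. Then (8) and (5) give
$$\lambda_k+2\kappa\lesssim h(I)\lesssim\lambda_i+\lambda_k.$$
Thus $\lambda_k>\lambda_i\gtrsim2\kappa$ and $h(I)\gtrsim4\kappa$. Since $h(il),h(jl')\ge2\kappa$, we are done.

Suppose now that $\lambda_k\le\lambda_i$. We claim that
$$h(I)\lesssim\lambda_i+\lambda_j.\tag{9}$$
If $\lambda_k\le\lambda_j$, both terms of the maximum in (5) obey this bound. If $\lambda_j<\lambda_k$, then $h(I)\gtrsim h(ik)+\kappa$ by (8). The maximum in (5) is then attained by its second term, and (9) follows again. Finally, (1) and admissibility give
$$h(I)+h(il)\gtrsim4\kappa+\lambda_i\quad\text{and}\quad h(I)+h(jl')\gtrsim4\kappa+\lambda_j.$$
Adding these inequalities and subtracting (9) proves (d). •

## 4 Bounds on the Run-time

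We start with the main result.

**Theorem 4.1** *For every fixed $D\ge2$ and $\varepsilon>0$, the Orthant Problem can be solved deterministically in time $O(m^{(5D+4)/14+\varepsilon})$.*

**Proof:** Fix a small $\delta>0$, and then a constant $\kappa$ that is sufficiently large in terms of $D$ and $\delta$. Put
$$q=\left\lceil\frac{\log m}{(14-\delta)\kappa}\right\rceil,\qquad N=2^{q\kappa},\qquad\zeta=\frac{\log\kappa}{\kappa}.$$
Then $m\le N^{14-\delta}$ and $N=O(m^{1/(14-\delta)})$. We may assume $q\ge\kappa$, since otherwise $m$ is bounded. Constants hidden in $O(\zeta)$ depend on $D$ only.

We build a tree of depth $5q$. A node stores a reduced cell $Q$ and a list. The list contains all examples that are present in $Q$ with a scope of size at least 2, and some *auxiliary points* with the same property. Each entry has a *load*, which is unrelated to its weight. The root stores the reduction of $\{0,\dots,m\}^D$. It has no auxiliary points, and all its loads are 1. The children of a node are produced by the following *round*, in which scopes refer to $Q$ until Step 4.

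1. **Auxiliary points.** Consider each positive example $\tau$ in the list and each ordered triple $(i,j,k)$ of distinct indices with $i,k$ in the scope of $\tau$. Among the negative examples $\sigma$ in the list with scope $ijk$, $\sigma_i\le\tau_i$ and $\sigma_k\le\tau_k$, find the least value $v$ of $\sigma_j$. If it exists, add the point with coordinates $\tau_i,v,\tau_k$ in positions $i,j,k$ and 0 elsewhere. It receives the current load of $\tau$. Let $L$ be the resulting total load.

2. **Tiles.** Cut side $i$ of $Q$ into at most $2^K$ intervals, called *slabs*, so that for every slab $[\alpha,\beta]$ the entries $\tau$ with $\alpha<\tau_i\le\beta$ have total load at most $2^{-K}L$. Extending each slab greedily achieves this. Do this for every $i$. The products of slabs are called *tiles*, and we identify them with points of $\Gamma^D$.

3. **Covering.** Call a tile *$I$-critical* if its bottom corner is feasible and its top corner dominates a negative example with scope $I$. The $I$-critical tiles form an $I$-thin set: if one were strictly below another in all coordinates of $I$, its negative example would be dominated by the bottom corner of the other. Group the tiles according to the family of sets $I$ for which they are critical. Apply Lemma 3.1 to each group $\Omega$. To define $\nu_J$, take the entries whose scope contains $J$, and place their loads, divided by $L$, at the slabs containing their $J$-coordinates. (For an empty list, let $\nu_J=0$.) Assign every tile to one cell that contains it in the cover of its own group.

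4. **Children.** Each cell of each cover, viewed as a union of tiles and then reduced, becomes a child. It inherits the entries that are present in it with a scope $J$ of size at least 2. The load of such an entry is multiplied by $2^{g(J)}$.

Since $\kappa$ is constant, the covers and the functions $g$ can be found by exhaustive search in constant time once the measures $\nu_J$ are known. Step 1 is done by sorting and sweeping. A round therefore takes time nearly linear in the length of the list.

At a leaf, we cut the cell along all slab boundaries used by its ancestors. This gives $O((\log m)^D)$ subcells, each lying within a single tile of every ancestor. We keep a subcell if each of these tiles was assigned to the next node on the path to the leaf. The kept subcells, after reduction, are called *pieces*. By following the assignments from the root, we see that every feasible point lies in a piece.

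Fix a piece $P$ with corners $a,b$. The three claims below concern the examples present in $P$ and their scopes in $P$.

**Claim 1:** No scope has more than two elements, and fewer than $N^4$ examples have a scope of size 2.

Let $G$ be the graph on $[D]$ whose edges are the scopes of the negative examples. By a *component* we mean a connected component with at least two vertices. A *cross example* is a positive example whose scope meets two different components.

**Claim 2:** There are fewer than $N^2$ cross examples. Every component has at most five vertices. A component with four or five vertices meets the scope of no cross example, and it contains the scopes of fewer than $N^2$ negative examples.

**Claim 3:** There is no negative example $\sigma$ with scope $ij$ for which there are cross examples $\tau,\tau'$ with $\sigma_i\le\tau_i$ and $\sigma_j\le\tau'_j$.

We first use the claims to solve $P$ in time $\tilde O(N^4)$, and verify them afterwards.

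*Solving a piece.* Since $W$ is monotone, some optimal point $z$ is maximal among the feasible points of $P$. It satisfies $z_i=b_i$ at every isolated vertex of $G$, and we fix these coordinates. For a component $C$, let $W_C(z_C)$ be the value of $W$ when the coordinates in all other components are set to those of $a$. By Claim 1,
$$W(z)=\text{const}+\sum_CW_C(z_C)+\sum_{\text{cross }\tau\le z}w_\tau.\tag{10}$$
Feasibility is a separate condition on each $z_C$. Theorem 2.2 lets us test it and evaluate $W_C$ in time $\tilde O(1)$.

For an edge $ij$, let $f_{ij}(y)$ be the largest value $z_i\le b_i$ that the negative examples with scope $ij$ permit when $z_j=y$. This function is non-increasing, and it can be evaluated by binary search after sorting. By maximality, every $i\in C$ has a neighbor $\pi(i)$ with
$$z_i=f_{i\pi(i)}(z_{\pi(i)}).\tag{11}$$
We try all of the constantly many maps $\pi$. Each connected part of the graph of $\pi$ has at least two vertices and exactly one cycle. Choose a root on that cycle. Its value determines the whole part through (11). A root $i$ can only take the value $b_i$, or a value $\sigma_i-1$ for a negative example $\sigma$ with $i$ in its scope. We enumerate the values of the roots and keep the feasible solutions of (11) as *candidates*.

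If $|C|\in\{4,5\}$, there are at most two roots. By Claim 2, there are $O(N^4)$ candidates, and $C$ does not occur in the last sum of (10). We take the best candidate.

If $|C|\in\{2,3\}$, there is one root, and there are again $O(N^4)$ candidates. Call $i$ *low* in a candidate if $z_i<\tau_i$ for some cross example $\tau$. In this case $z_i<b_i$. By (11), there is then a negative example $\sigma$ with scope $\{i,\pi(i)\}$ such that
$$\sigma_i=z_i+1\le\tau_i\quad\text{and}\quad\sigma_{\pi(i)}\le z_{\pi(i)}.$$
Claim 3 shows that $\pi(i)$ is not low.

The edges $\{i,\pi(i)\}$ of the non-root vertices form a tree with at most three vertices. No two low vertices are adjacent in it, so their depths have the same parity. Now fix $\pi$ and the set of low vertices. The low coordinates are then all non-decreasing, or all non-increasing, in the value of the root. We can thus arrange these candidates in a sequence along which all low coordinates are non-decreasing. The other coordinates satisfy $z_i\ge\tau_i$ for every cross example. Hence, for every cross example $\tau$, *the condition $z_C\ge\tau_C$ holds exactly on a final segment of the sequence*.

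We try the constantly many ways of choosing one non-empty sequence for each small component. The final segments cut a sequence into $O(N^2)$ blocks. From each block we keep a candidate with the largest $W_C$, and we denote the resulting values by $V_C(1),V_C(2),\dots$. Build a digraph as follows:

- For $p\ge2$, there is a node $(C,p)$ of weight $V_C(p)-V_C(p-1)$. If $p\ge3$, it has an arc to $(C,p-1)$.
- For each cross example $\tau$ whose two final segments are non-empty, there is a node of weight $w_\tau$. It has an arc to the first position of each of these segments, unless that position is 1.

A closed set corresponds to one position in each sequence, together with some of the cross examples covered by this choice. Since all $w_\tau$ are positive, an optimal closed set contains all covered cross examples, and so it maximizes (10). By Theorem 2.3, it is found in time $\tilde O(N^4)$.

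*The loads.* Step 1 of a round multiplies the total load by at most $1+D^3$. The entries with scope $J$ in a given child have load at most $2^{-g(J)+O(\log\kappa)}L$ before the multiplication in Step 4. This follows from Lemma 3.1(a) if $J\cap E=\emptyset$, and from the choice of the slabs otherwise. Hence the total load grows by a factor $\kappa^{O(1)}$ per round, and it never exceeds $N^{14-\delta+O(\zeta)}$. For sufficiently large $\kappa$, we conclude:
$$\text{fewer than $N^{14-e}$ entries of a list have load at least $N^{e-O(\zeta)}$.}\tag{12}$$
We say that such an entry *reaches exponent $e$*. No entry reaches exponent 14.

Consider the $5q$ rounds on the path to $P$. We call the first $4q$ of them *early* and the last $q$ *late*. An entry *gains $c$* in a round if its load is multiplied by at least $2^{c\kappa-O(\log\kappa)}$. If it gains $c$ in the early rounds and $c'$ in the late rounds, it reaches exponent $4c+c'$. Loads never decrease, so this remains true if $O(q/\kappa)$ rounds are disregarded.

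A non-isolated vertex $i$ of $G$ belongs to the scope of some example along the entire path. Whenever $i\in E$, the load of that example is multiplied by $2^K$. This happens at most $14q/\kappa$ times. We therefore disregard all rounds in which $E$ contains a non-isolated vertex.

We need one more observation. Let $\sigma$ be a negative example present in $P$, and let $I$ be its scope at the beginning of a round. The tile containing $P$ is then $I$-critical, because the bottom corner of $P$ is feasible and its top corner dominates $\sigma$. By the definition of a piece,
$$\text{the group $\Omega$ used for the next node on the path is $I$-thin.}\tag{13}$$

*Verification of Claim 1.* By Lemma 3.1(b), an entry gains at least the size of its new scope in every round. An example with a scope of size at least 2 in $P$ thus reaches exponent 10, and there are fewer than $N^4$ of them. If its scope had size at least 3 at depth $4q$, it would reach exponent $4\cdot3+2=14$. Its scope is therefore one fixed pair from depth $4q$ on.

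*Verification of Claim 2.* By the preceding sentence and (13), the group used in a late round is $ij$-thin for every edge $ij$ of $G$. Apply Lemma 3.1(c) repeatedly along edges, and then (b). It follows that, in a late round, an entry gains at least the total size of the components that its scope meets.

A cross example thus reaches exponent $8+4=12$. It would reach 14 if one of its components had at least four vertices. A negative example with its scope in $C$ reaches exponent $8+|C|$. Claim 2 now follows from (12).

*Verification of Claim 3.* Suppose that $\sigma,\tau,\tau'$ exist. The scopes of $\tau$ and $\tau'$ in $P$ are then $il$ and $jl'$, where $l,l'$ lie in components other than that of $ij$. We follow these three entries along the path, with one modification.

Suppose that $\sigma$ has scope $ijl$ at some node of the path, and let $Q$ be the first such node. Its depth is less than $4q$. We have $\sigma_i\le\tau_i$ and $\sigma_l\le a_l<\tau_l$. So Step 1 at $Q$ creates an auxiliary point from $\tau$ and $(i,j,l)$, whose $j$-th coordinate is some $v\le\sigma_j\le b_j$.

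The negative example that defines $v$ is present in $P$. If $v\le a_j$, its scope in $P$ would be contained in $il$. This is impossible, because $P$ is reduced and $il$ is not an edge. Hence the auxiliary point is present with scope $ijl$ all the way down to $P$. From $Q$ on, we follow it in place of $\tau$, whose load it has inherited. We treat $\tau'$ symmetrically if $\sigma$ ever has scope $ijl'$.

Disregard the at most $D$ rounds in which the scope of $\sigma$ changes. Consider a remaining early round, and let $I$ be the scope of $\sigma$ in it. The scopes of the other two entries contain $il$ and $jl'$, respectively. The three entries together gain at least 8:

- If $|I|\ge4$, they gain $4+2+2$ by Lemma 3.1(b).
- If $|I|=2$, they gain $2+3+3$ by (13) and Lemma 3.1(b), (c).
- If $|I|=3$ and $l,l'\notin I$, they gain 8 by (13) and Lemma 3.1(d).
- If $|I|=3$ and $I$ contains $l$ or $l'$, one of the other two entries is an auxiliary point with scope $I$. They gain $3+3+2$.

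In a late round they gain $2+4+4=10$, as in the verification of Claim 2. Since $4\cdot8+10=3\cdot14$, one of the three entries reaches exponent 14. This contradicts (12).

*The total time.* There are at most $2^{D\kappa t}N^{O(\zeta)}$ nodes at depth $t$. Every entry at this depth has load at least $2^{2\kappa t}$, so each list has at most $N^{14}2^{-2\kappa t}$ entries. The product of these bounds is largest for $t=5q$, where it equals $N^{5D+4+O(\zeta)}$. Up to logarithmic factors, this also bounds the time spent on all pieces. The theorem follows by choosing $\delta$ small and $\kappa$ large. •

Together with Lemma 2.1, we obtain:

**Corollary 4.2** *For every fixed $d$ and $\varepsilon>0$, "Minimum One-sided Disagreement" for axis-parallel boxes in $\mathbb{R}^d$ can be implemented deterministically in time $O(m^{(5d+2)/7+\varepsilon})$.*

The next result limits further improvements. As in (Backurs, Dikkala, and Tzamos 2016), heavy examples force the hypothesis to encode a choice of vertices. The additional task here is to express edge weights by positive examples alone.

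**Theorem 4.3** *Let $p\ge2$. Finding a heaviest $k$-clique in an edge-weighted complete $k$-partite graph with $n$ vertices per part reduces in time $O(n^2)$ to "Minimum One-sided Disagreement" on $O(n^2)$ examples*

*(a) for orthants in $\mathbb{R}^{3p}$, if $k=2p$;*

*(b) for boxes in $\mathbb{R}^{4p}$, if $k=5p$.*

**Proof:** Partition the coordinates of $z$ into groups of size 3 or 2. A triple encodes vertices $u,v\in[n]$ from two parts by the *legal* values $(u,v,2n-u-v)$. Its first two coordinates *display* $u$ and $v$, respectively. A pair encodes one vertex $u$ by the legal values $(u,2n-u)$, and both its coordinates display $u$. Legal values always sum to $2n$.

For each group and each legal value, create a positive example of huge weight with this value on the group and 0 elsewhere. Also create the negative examples obtained from it by increasing one coordinate of the group by 1. A feasible integer point that dominates the heavy example equals it on the group. Conversely, a point that is legal on all groups is feasible, because every negative example has coordinate sum $2n+1$. The optimum is therefore legal on all groups. By adjusting the huge weights, we can add any function of a single group to the objective. This accounts for the edges within triples.

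Now let the coordinates $Z$ and $Z'$ display vertices from different groups $A$ and $A'$. Taking differences, we write the edge weight as
$$\sum_{\alpha,\beta\in[2n]}c_{\alpha\beta}\,[Z\ge\alpha]\,[Z'\ge\beta].$$
Choose $M>\max|c_{\alpha\beta}|$ and add
$$M\sum_{Y\in A'}\ \sum_{\alpha,\beta\in[2n]}[Z\ge\alpha]\,[Y\ge\beta].$$
All coefficients are now positive, so the total is realized by $O(n^2)$ positive examples. On legal points, the added sum equals $2nMZ$. This is a function of $A$ alone, and we cancel it in the huge weights. Using $p$ triples proves (a).

For (b), an even heavier example forces the box to contain the origin. The coordinates of $z$ are the distances of the $8p$ faces from the origin. The construction can be realized as long as no example involves two opposite faces. Use $2p$ triples, arranged in a cycle, and $p$ pairs. Place the third coordinate of each triple opposite to the first coordinate of the next triple. Place the coordinates of pair $r$ opposite to the second coordinates of triples $r$ and $r+p$.

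No group contains two opposite faces, and two groups share at most one axis. Given two vertices encoded in different groups, one of them is displayed by a coordinate $Z$ whose opposite is not in the other group. Indeed, a pair offers two choices for $Z$, and an axis shared by two triples carries the third coordinate of one of them. With this choice of $Z$, no example involves opposite faces. •

An algorithm with time bound $O(m^{k/2-\varepsilon})$ would thus find $k$-cliques in time $O(n^2+n^{k-2\varepsilon})$. Unused dimensions can be added freely, so the lower bounds stated in the introduction follow.

## 5 Some Closing Remarks

**The remaining gap:** For combinatorial algorithms, and under the combinatorial $k$-clique hypothesis, the optimal exponent per dimension lies asymptotically between $1/3$ and $5/14$ for orthants, and between $5/8$ and $5/7$ for boxes. We leave the exact values open. The upper bounds are unconditional. Their constants grow very quickly with $d$ and $1/\varepsilon$, and we do not claim that the algorithm is practical.

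**Where one-sidedness enters:** Lemma 3.1 improves on an ordinary subdivision only for thin sets. These arise because negative examples cannot be traded against positive ones. The minimum cut applies because all cross examples have positive weight. Neither property is available for "Minimum Disagreement".

**Learning:** Corollary 4.2 implements the strategy exactly and for arbitrary weights. It therefore inherits the sample-size guarantee of (Simon 2012) under one-sided classification noise. It can also serve as the subroutine in the multiple-instance learner of (Sabato and Tishby 2011).
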